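# ALTERNATING PROXIMAL ALGORITHMS BEYOND SQUARE SUMMABILITY. CUBIC THRESHOLD AND SELECTION OF FLAT SOLUTIONS FOR SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given closed convex functions $f,g$ and bounded linear operators $A,B$ on Hilbert spaces, we consider the problem $\min\{f(x)+g(y):Ax=By\}$, assumed to have a solution. The alternating proximal algorithm of Attouch, Cabot, Frankel and Peypouquet involves a vanishing parameter $\gamma_n$, and its analysis rests on the condition $(\gamma_n)\in l^2\setminus l^1$. We ask what the algorithm computes when $\gamma_n$ vanishes more slowly.

If $f,g$ have Lipschitz gradients and $R(A)+R(B)$ is closed, the iterates converge weakly to a solution for every $(\gamma_n)\in l^3\setminus l^1$. One pair of $C^\infty$ functions on the plane shows that no other vanishing sequence works for all such problems. Beyond this threshold the algorithm selects. In finite dimension, for data that are sums of $C^{2,1}$ and polyhedral convex functions, with a bounded solution set and a nonincreasing $(\gamma_n)\notin l^3$, the iterates approach the solutions that minimize an explicit curvature. Their motion along the solution set is asymptotically a gradient flow in the time $\sum\gamma_n^3$. The convergence result is applied to domain decomposition for degenerate elliptic equations.

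*Mathematics Subject Classification.* 65K05, 65K10, 49J45, 90C25.

*Key words and phrases.* Alternating minimization, proximal algorithm, costs-to-move, epi-convergence, selection principle, domain decomposition.

## 1. Introduction

Throughout the paper, $f$ and $g$ are closed proper convex functions on real Hilbert spaces $\mathcal X$ and $\mathcal Y$, and $A:\mathcal X\to\mathcal Z$, $B:\mathcal Y\to\mathcal Z$ are bounded linear operators into a third one. We assume that the problem

$$(\mathcal P)\qquad \min\{f(x)+g(y):\ Ax=By\}$$

has a nonempty solution set $\mathcal S$. Attouch, Cabot, Frankel and Peypouquet [5] proposed to solve it by the iteration

$$(\mathcal A)\quad\begin{cases}x_{n+1}=\operatorname{argmin}_{\zeta}\big\{\gamma_{n+1}f(\zeta)+\frac12\|A\zeta-By_n\|^2+\frac\alpha2\|\zeta-x_n\|^2\big\}\\[2pt] y_{n+1}=\operatorname{argmin}_{\eta}\big\{\gamma_{n+1}g(\eta)+\frac12\|Ax_{n+1}-B\eta\|^2+\frac\nu2\|\eta-y_n\|^2\big\},\end{cases}$$

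where $\gamma_n>0$ and $\gamma_n\to0$. For $A=B=I$ and $\alpha=\nu=0$ this is Passty's scheme [20].

Weak convergence is proved in [5] when a qualification condition holds, $R(A)+R(B)$ is closed, $(1/\gamma_{n+1}-1/\gamma_n)$ is bounded above and $(\gamma_n)\in l^2$. Square summability is also the hypothesis of [8, 20]. The more abstract summability condition of [5], of the type used in [7, 12], typically reduces to it (Remark 4.4).

Yet Example 5.1 of [5], with two quadratic functions, converges without this hypothesis. That example is smooth and has a single solution. Our question is the following. *When the data are smooth and there are many solutions, how slowly may $\gamma_n$ vanish, and which solutions does the algorithm find?* Two observations guide the answer.

a) *The leading error does not distinguish between solutions.* Replacing the constraint by the penalty $\frac1{2\gamma}\|Ax-By\|^2$ lowers the optimal value by about $\gamma\|z\|^2/2$, where $z$ is a Lagrange multiplier. Summing this error with weight $\gamma_n$ produces the $l^2$ condition. But all solutions share the same multipliers, and for smooth data a shift of the reference point removes the error.

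b) *The next term does distinguish between them.* It has order $\gamma^2$ and involves the Hessians. If $A=B=I$ and $f,g$ are smooth, its coefficient at a solution $(x,x)$ is

$$Q(x,x)=\tfrac12\min\big\{\langle\nabla^2f(x)u,u\rangle+\langle\nabla^2g(x)v,v\rangle:\ v-u=\nabla f(x)\big\}.\tag{1}$$

It acts on the iterates during a total time $\sum\gamma_n^3$.

Our first result makes a) exact. Suppose that $R(A)+R(B)$ is closed and that $\nabla f,\nabla g$ are Hölder continuous with exponent $q-1\in(0,1]$ on bounded sets. Then $(\mathcal A)$ converges weakly to a solution for every $(\gamma_n)\in l^{q+1}\setminus l^1$, monotone or not (Theorem 3.2). A planar example, of class $C^\infty$ when $q=2$, excludes every other vanishing sequence (Theorem 3.3). For nonincreasing sequences with the increment bound of [5], the exponent $3$ persists in several nonsmooth situations (Section 4).

Our second result makes b) exact in finite dimension, for sums of $C^{2,1}$ and polyhedral convex functions. The curvature $Q$ turns out to be convex on $\mathcal S$. If $\mathcal S$ is bounded and $(\gamma_n)\notin l^3$ is nonincreasing, every run approaches $\operatorname{argmin}Q$ (Theorem 5.2). Thus $(\mathcal A)$ solves a hierarchical problem whose second criterion was never supplied to it. The drift is the gradient flow of $Q$ in a metric determined by the costs-to-move (Theorem 5.3). When $Q$ has several minimizers, the iterates can oscillate, even for coercive $C^\infty$ data on $\mathbb R^3$ (Theorem 6.1).

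Cubic error terms and shifted reference points are known for incremental methods on smooth sums, see [18, 13], and [16] in the Kurdyka–Łojasiewicz setting. The sufficiency of $l^3$ for Passty's scheme with two Lipschitz gradients is close to those estimates. Our contribution to the first result lies in weak coupling with costs-to-move, in the nonsmooth extensions, and in the necessity of the exponents.

Selection by an *added* vanishing term is classical [3, 6, 12]. We borrow from [6] the comparison with a path of finite length, from [12] an argument by alternatives, and from [2, 3] the idea of a higher-order epi-limit. A drift toward flat minimizers is known for stochastic gradient methods, where noise drives it [9, 17]. The implicit regularizer of [22] consists of the squared gradients of the components, and is constant on $\mathcal S$ for convex data. We know of no earlier selection theorem by curvature for $(\mathcal A)$ or for Passty's scheme.

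Section 2 sets the notation. Sections 3 and 4 contain the convergence results, and Section 5 the selection principle. Section 6 constructs the oscillating example, and Section 7 treats domain decomposition.

## 2. General setting and notations

We assume that $\alpha,\nu\ge0$ and that $\alpha I+A^*A$ and $\nu I+B^*B$ are coercive. This covers both the case $\alpha,\nu>0$ and Passty's scheme. For $\mathbf x=(x,y)$ put

$$\mathbf A\mathbf x=Ax-By,\qquad \Phi(\mathbf x)=f(x)+g(y),\qquad \Phi_\gamma(\mathbf x)=\Phi(\mathbf x)+\tfrac1{2\gamma}\|\mathbf A\mathbf x\|^2 .$$

Let $\mathcal V=\operatorname{Ker}\mathbf A$, $\Phi_*=\min_{\mathcal V}\Phi$ and $\mathbf x_n=(x_n,y_n)$. As in [4, 5], we use the seminorm

$$N(\mathbf x)^2=\alpha\|x\|^2+\nu\|y\|^2+\|By\|^2,$$

whose bilinear form we denote by $(\cdot|\cdot)$. By coercivity there are $c,C>0$ such that

$$c\|\mathbf x\|^2\le N(\mathbf x)^2+\|\mathbf A\mathbf x\|^2\le C\|\mathbf x\|^2 .\tag{2}$$

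In particular, $N$ is an equivalent Hilbert norm on $\mathcal V$. The constants $c,C$ may change from line to line.

With $\mathbf W(x,y)=(\alpha x+A^*By,\nu y)$, the optimality conditions for $(\mathcal A)$ are

$$0\in\mathbf W(\mathbf x_{n+1}-\mathbf x_n)+\mathbf A^*\mathbf A\mathbf x_{n+1}+\gamma_{n+1}\partial\Phi(\mathbf x_{n+1}).\tag{3}$$

The next lemma restates the computation behind [5, inequality (18)].

**Lemma 2.1.** *For all $\mathbf a,\mathbf b,\mathbf u\in\mathcal X\times\mathcal Y$,*

$$2\langle\mathbf W(\mathbf b-\mathbf a),\mathbf b\rangle\ge N(\mathbf b)^2-N(\mathbf a)^2-\|\mathbf A\mathbf b\|^2,\tag{4}$$

$$N(\mathbf x_{n+1}-\mathbf u)^2+2\gamma_{n+1}\Phi_{\gamma_{n+1}}(\mathbf x_{n+1})\le N(\mathbf x_n-\mathbf u)^2+2\gamma_{n+1}\Phi_{\gamma_{n+1}}(\mathbf u).\tag{5}$$

*Proof.* The difference of the two sides of (4) is

$$\alpha\|b_1-a_1\|^2+\nu\|b_2-a_2\|^2+\|Ab_1-Ba_2\|^2 .$$

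For (5), multiply (3) by $2\mathbf b$, where $\mathbf b=\mathbf x_{n+1}-\mathbf u$. Then use (4) with $\mathbf a=\mathbf x_n-\mathbf u$, the subgradient inequality, and the identity $2\langle\mathbf A\mathbf x_{n+1},\mathbf A\mathbf b\rangle=\|\mathbf A\mathbf x_{n+1}\|^2-\|\mathbf A\mathbf u\|^2+\|\mathbf A\mathbf b\|^2$. □

We call $z\in\mathcal Z$ a *multiplier* if the function

$$L(\mathbf x)=\Phi(\mathbf x)-\Phi_*+\langle z,\mathbf A\mathbf x\rangle$$

is nonnegative. Equivalently, $-\mathbf A^*z\in\partial\Phi(\mathbf s)$ for one, and then for every, $\mathbf s\in\mathcal S$. In this case $\mathcal S=\mathcal V\cap\{L=0\}$. We use Opial's argument [19] in the following form.

**Lemma 2.2.** *Let $z$ be a multiplier. Suppose that $\mathbf A\mathbf x_n\to0$, that $L(\mathbf x_n)\to0$, and that $N(\mathbf x_n-\mathbf s)$ converges for every $\mathbf s\in\mathcal S$. Then $(\mathbf x_n)$ converges weakly to a point of $\mathcal S$, and $\Phi(\mathbf x_n)\to\Phi_*$.*

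*Proof.* The sequence is bounded by (2), and its weak cluster points lie in $\mathcal S$ by lower semicontinuity. If $\mathbf s,\mathbf s'$ are two of them, then $(\mathbf x_n|\mathbf s-\mathbf s')$ converges, so $N(\mathbf s-\mathbf s')=0$. Since $\mathbf s-\mathbf s'\in\mathcal V$, the two points coincide. The last assertion follows from the definition of $L$. □

## 3. Smooth data: the exact summability condition

### 3.1. Preliminary results

The operator $\mathbf G=\mathbf W+\mathbf A^*\mathbf A$ is block triangular, with diagonal blocks $\alpha I+A^*A$ and $\nu I+B^*B$. It is therefore invertible. Set $\mathbf T=\mathbf G^{-1}\mathbf W$, which is one iteration of $(\mathcal A)$ for $f=g=0$. Let $\Pi$ be the bounded projection onto $\mathcal V$ defined by $(\Pi\mathbf x|\mathbf v)=(\mathbf x|\mathbf v)$ for all $\mathbf v\in\mathcal V$.

**Lemma 3.1.** *We have $\Pi\mathbf T=\Pi$ and $\Pi\mathbf G^{-1}\mathbf A^*=0$. If $R(\mathbf A)$ is closed, there are $C>0$ and $\theta\in(0,1)$ such that*

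$$\|\mathbf e\|\le C\|\mathbf A\mathbf e\|,\qquad \|\mathbf T^k\mathbf e\|\le C\theta^k\|\mathbf e\|\qquad(\mathbf e\in\operatorname{Ker}\Pi,\ k\ge0).$$

*Proof.* For $\mathbf v\in\mathcal V$ we have $\langle\mathbf G\mathbf x,\mathbf v\rangle=\langle\mathbf W\mathbf x,\mathbf v\rangle=(\mathbf x|\mathbf v)$. This gives both identities. The first estimate holds because $\mathbf A$ maps $\operatorname{Ker}\Pi$ bijectively onto the closed space $R(\mathbf A)$.

Since $\mathbf W(\mathbf T\mathbf e-\mathbf e)+\mathbf A^*\mathbf A\mathbf T\mathbf e=0$, inequality (4) yields

$$N(\mathbf T\mathbf e)^2+\|\mathbf A\mathbf T\mathbf e\|^2\le N(\mathbf e)^2 .$$

Apply the first estimate to $\mathbf T\mathbf e\in\operatorname{Ker}\Pi$. We obtain $N(\mathbf T\mathbf e)\le\theta N(\mathbf e)$ for some $\theta<1$, and also $\|\mathbf T\mathbf e\|\le CN(\mathbf e)$. The second estimate follows. □

### 3.2. Weak convergence

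**Theorem 3.2.** *Let $1<q\le2$. Assume that $R(A)+R(B)$ is closed, and that $f,g$ are differentiable, with gradients that are $(q-1)$-Hölder continuous on bounded sets. If $(\gamma_n)\in l^{q+1}\setminus l^1$, then every sequence generated by $(\mathcal A)$ converges weakly to a point of $\mathcal S$, and $\Phi(\mathbf x_n)\to\Phi_*$.*

*Proof.* Fix $\mathbf s\in\mathcal S$. Since $\nabla\Phi(\mathbf s)\in\mathcal V^\perp=R(\mathbf A^*)$, there is a multiplier $z$. Both $L$ and $\nabla L$ vanish at $\mathbf s$, so $L(\mathbf s+\mathbf w)\le C\|\mathbf w\|^q$ for bounded $\mathbf w$.

*Step 1: a corrector.* Define $\mathbf w_0=0$ and

$$\mathbf W(\mathbf w_{n+1}-\mathbf w_n)+\mathbf A^*\mathbf A\mathbf w_{n+1}=\gamma_{n+1}\mathbf A^*z .$$

Then $\mathbf w_n=\sum_{k=1}^n\gamma_k\mathbf T^{n-k}\mathbf G^{-1}\mathbf A^*z$. Lemma 3.1 gives $\|\mathbf w_n\|\le C\sum_{k\le n}\theta^{n-k}\gamma_k$, so $(\|\mathbf w_n\|)\in l^{q+1}$. By Hölder's inequality,

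$$\sum_n\gamma_nL(\mathbf s+\mathbf w_n)<+\infty .$$

*Step 2: the distance to $\mathbf s$.* The difference $\mathbf d_n=\mathbf x_n-\mathbf s-\mathbf w_n$ satisfies

$$\mathbf W(\mathbf d_{n+1}-\mathbf d_n)+\mathbf A^*\mathbf A\mathbf d_{n+1}+\gamma_{n+1}\nabla L(\mathbf x_{n+1})=0 .$$

Multiply by $2\mathbf d_{n+1}$, and use (4) and the convexity of $L$:

$$N(\mathbf d_{n+1})^2-N(\mathbf d_n)^2+\|\mathbf A\mathbf d_{n+1}\|^2+2\gamma_{n+1}L(\mathbf x_{n+1})\le2\gamma_{n+1}L(\mathbf s+\mathbf w_{n+1}).$$

The right side is summable and $\mathbf w_n\to0$. Hence $N(\mathbf x_n-\mathbf s)$ converges, $\mathbf A\mathbf x_n\to0$, and $\sum\gamma_nL(\mathbf x_n)<+\infty$. In particular, $(\mathbf x_n)$ is bounded.

*Step 3: the values.* We argue in the spirit of [1]. By Lemma 3.1 we have $(I-\Pi)\mathbf x_n\to0$, and

$$\Pi\mathbf x_{n+1}-\Pi\mathbf x_n=-\gamma_{n+1}\Pi\mathbf G^{-1}\nabla\Phi(\mathbf x_{n+1})=O(\gamma_{n+1}).$$

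Since $L$ is Lipschitz on bounded sets, there is a sequence $\varepsilon_n\to0$ such that

$$L(\mathbf x_n)\le L(\mathbf x_k)+C(\gamma_{n+1}+\dots+\gamma_k)+\varepsilon_n\qquad(k>n).$$

Fix $\tau>0$, and let $m$ be the first index with $\gamma_{n+1}+\dots+\gamma_m\ge\tau$. It exists because $(\gamma_n)\notin l^1$, and the sum is at most $2\tau$ for large $n$. Averaging over $n<k\le m$ with weights $\gamma_k$ gives

$$L(\mathbf x_n)\le\frac1\tau\sum_{k>n}\gamma_kL(\mathbf x_k)+2C\tau+\varepsilon_n .$$

Let $n\to+\infty$ and then $\tau\to0$. We find $L(\mathbf x_n)\to0$, and Lemma 2.2 applies. □

### 3.3. Optimality of the condition

Fix a convex $C^\infty$ function $\sigma$ on $\mathbb R$ with $\sigma(t)=1$ for $t\le0$, $\sigma(t)>t$ for $t<2$, and $\sigma(t)=t$ for $t\ge2$. On $\mathbb R^2$ define

$$\psi(\xi)=\big(\sigma(\xi_1)^q+|\xi_2|^q\big)^{1/q}-\xi_1,\qquad f=\psi+2\xi_2,\qquad g=\psi-2\xi_2 .\tag{6}$$

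These functions are convex and have the smoothness required in Theorem 3.2. For $q=2$ they are $C^\infty$, with bounded Hessians. The function $\psi$ is nonnegative and vanishes exactly on $[2,+\infty)\times\{0\}$, which is therefore $\operatorname{argmin}(f+g)$.

**Theorem 3.3.** *Let $1<q\le2$, $A=B=I$ on $\mathbb R^2$, and $\alpha,\nu\ge0$. Let $f,g$ be given by (6), and let $(\gamma_n)$ be any positive sequence tending to $0$.*

(i) *If $(\gamma_n)\notin l^{q+1}$, then $\|\mathbf x_n\|\to+\infty$ for every initial point.*

(ii) *If $(\gamma_n)\in l^1$, then for some initial points $(\mathbf x_n)$ does not converge to a solution.*

*Proof.* We have $-1\le\partial_1\psi\le0$ and $|\partial_2\psi|\le1$, and $\partial_2\psi$ has the sign of $\xi_2$. On each bounded set,

$$-\partial_1\psi(\xi)\ge1-\big(1+|\xi_2/\sigma(\xi_1)|^q\big)^{-(q-1)/q}\ge c|\xi_2|^q .\tag{7}$$

Put $m_n=\alpha x_n+(1+\nu)y_n$, $e_n=y_n-x_n$ and $\theta=\frac{\alpha\nu}{(1+\alpha)(1+\nu)}<1$. The optimality conditions give

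$$m_{n+1}=m_n-\gamma_{n+1}\big(\nabla\psi(x_{n+1})+\nabla\psi(y_{n+1})\big),\tag{8}$$

$$e_{n+1}=\theta e_n+\frac{\gamma_{n+1}}{1+\nu}\Big(\frac{\nu}{1+\alpha}\nabla f(x_{n+1})-\nabla g(y_{n+1})\Big).$$

We denote coordinates by superscripts. The sequence $(e_n)$ is bounded. Since $\partial_2f\ge1$ and $\partial_2g\le-1$,

$$e^{(2)}_n\ge\frac{\gamma_n}{1+\nu}-\theta^n|e_0^{(2)}|\qquad(n\ge1).\tag{9}$$

If $|m^{(2)}_{n+1}|>(1+\alpha+\nu)\sup_k\|e_k\|$, then $x^{(2)}_{n+1}$ and $y^{(2)}_{n+1}$ have the sign of $m^{(2)}_{n+1}$, and (8) gives $|m^{(2)}_{n+1}|\le|m^{(2)}_n|$. Hence $(m_n^{(2)})$ is bounded.

By (8), the sequence $(m_n^{(1)})$ is nondecreasing. Suppose that it is bounded. Then $(\mathbf x_n)$ is bounded, and (7) and (8) imply

$$\sum_n\gamma_n\big(|x_n^{(2)}|^q+|y_n^{(2)}|^q\big)<+\infty .$$

Thus $\sum\gamma_n|e^{(2)}_n|^q<+\infty$, and (9) forces $(\gamma_n)\in l^{q+1}$. This proves (i).

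For (ii), note that $m_n^{(1)}\le m_0^{(1)}+2\sum_k\gamma_k$. This bound is negative for a suitable initial point, whereas convergence to a solution would give a positive limit. □

## 4. Partially smooth data: weak convergence results

For monotone parameters, smoothness is needed in only one direction at each solution, and $R(\mathbf A)$ need not be closed. We use the following condition.

**(H)** *There is a multiplier $z$ such that every $\mathbf s\in\mathcal S$ admits a vector $\mathbf w$ with $\mathbf A\mathbf w=z$ and $L(\mathbf s+t\mathbf w)=O(t^2)$ as $t\to0^+$.*

### 4.1. Preliminaries

Given a multiplier $z$, define the nonnegative convex function

$$E_\gamma(\mathbf x)=\frac{\Phi_\gamma(\mathbf x)-\Phi_*+\frac\gamma2\|z\|^2}{\gamma^2}=\frac{L(\mathbf x)}{\gamma^2}+\frac{\|\mathbf A\mathbf x-\gamma z\|^2}{2\gamma^3}.\tag{10}$$

We write $E_n$ for $E_{\gamma_n}$.

**Lemma 4.1.** *Let $(\gamma_n)$ be nonincreasing, $\mathbf s\in\mathcal S$ and $\mathbf A\mathbf w=z$. Set $D_n=N(\mathbf x_n-\mathbf s-\gamma_n\mathbf w)$ and $\delta_n=(\gamma_n-\gamma_{n+1})N(\mathbf w)$. Then*

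$$D_{n+1}^2+2\gamma_{n+1}^3E_{n+1}(\mathbf x_{n+1})\le(D_n+\delta_n)^2+2\gamma_{n+1}^3E_{n+1}(\mathbf s+\gamma_{n+1}\mathbf w).\tag{11}$$

*Proof.* Take $\mathbf u=\mathbf s+\gamma_{n+1}\mathbf w$ in (5), and note that $N(\mathbf x_n-\mathbf u)\le D_n+\delta_n$. □

### 4.2. Weak convergence

**Theorem 4.2.** *Assume* (H)*, and let $(\gamma_n)\in l^3\setminus l^1$ be nonincreasing. Suppose either that $\mathcal X\times\mathcal Y$ is finite-dimensional, or that $1/\gamma_{n+1}-1/\gamma_n\le M$ for some $M$. Then every sequence generated by $(\mathcal A)$ converges weakly to a point of $\mathcal S$.*

*Proof.* Take $\mathbf s,\mathbf w$ as in (H). The last term of (11) is $O(\gamma_{n+1}^3)$. Moreover $(\delta_n)\in l^1$ and $(D_n+\delta_n)^2\le(1+\delta_n)D_n^2+\delta_n+\delta_n^2$. Hence $(D_n)$ converges, and so does $N(\mathbf x_n-\mathbf s)$. With $p_n=\gamma_n^2E_n(\mathbf x_n)$, we also obtain

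$$\sum_{n\ge1}\gamma_np_n<+\infty,\qquad\text{and therefore}\qquad\sum_{n\ge1}\|\mathbf A\mathbf x_n-\gamma_nz\|^2<+\infty .$$

So $\mathbf A\mathbf x_n\to0$, the sequence $(\mathbf x_n)$ is bounded, and $\liminf p_n=0$. Note that $0\le L(\mathbf x_n)\le p_n$.

In finite dimension, some cluster point $\mathbf s$ thus lies in $\mathcal S$. Then $N(\mathbf x_n-\mathbf s)\to0$, and $\mathbf x_n\to\mathbf s$ by (2).

In the other case, (5) with $\mathbf u=\mathbf x_n$ gives $\Phi_{\gamma_{n+1}}(\mathbf x_{n+1})\le\Phi_{\gamma_{n+1}}(\mathbf x_n)$. It follows that

$$p_{n+1}-p_n\le\frac12\Big(\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\Big)\|\mathbf A\mathbf x_n\|^2\le M\|\mathbf A\mathbf x_n-\gamma_nz\|^2+(\gamma_n-\gamma_{n+1})\frac{\gamma_n}{\gamma_{n+1}}\|z\|^2 .$$

The right side is summable, because $\gamma_n/\gamma_{n+1}\le1+M\gamma_n$. Hence $(p_n)$ converges, its limit is $0$, and Lemma 2.2 applies. □

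For a multiplier $z$ and $\mathbf s\in\mathcal S$, define the critical cone

$$K(\mathbf s)=\{\mathbf w:\ \Phi'(\mathbf s;\mathbf w)+\langle z,\mathbf A\mathbf w\rangle=0\}.$$

**Proposition 4.3.** *Condition* (H) *holds in each of the following cases.*

(i) *The function $f$ is differentiable, $\nabla f$ is Lipschitz on bounded sets, and some multiplier belongs to $R(A)$. The last requirement is automatic if $A$ is onto. The same holds with $g,B$ in place of $f,A$.*

(ii) *The spaces are finite-dimensional and $\Phi=\Phi^0+\Phi^1$, where $\Phi^1$ is polyhedral convex, and $\Phi^0$ is closed convex with a locally Lipschitz gradient near $\mathcal S$. In this case the multiplier $z$ of least norm belongs to $\mathbf AK(\mathbf s)$ for every $\mathbf s\in\mathcal S$.*

*Proof.* (i) Take $\mathbf w=(w,0)$ with $Aw=z$. The function $t\mapsto L(\mathbf s+t\mathbf w)$ is nonnegative on $\mathbb R$, vanishes at $0$, and has a locally Lipschitz derivative. It is therefore $O(t^2)$.

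Suppose that $A$ is onto, and let $(\bar x,\bar y)\in\mathcal S$. Since $\nabla f(\bar x)\perp\operatorname{Ker}A$, we can write $\nabla f(\bar x)=-A^*z$. Given $y\in\operatorname{dom}g$, choose $x$ with $Ax=By$. Minimality along the segment from $(\bar x,\bar y)$ to $(x,y)$ gives

$$g(y)-g(\bar y)\ge-\langle\nabla f(\bar x),x-\bar x\rangle=\langle z,B(y-\bar y)\rangle .$$

Thus $z$ is a multiplier.

(ii) We use the polyhedral calculus of [21, Theorems 23.8–23.10]. Fix $\mathbf s\in\mathcal S$. By the sum rule, the set of multipliers

$$\{z':\ -\mathbf A^*z'-\nabla\Phi^0(\mathbf s)\in\partial\Phi^1(\mathbf s)\}$$

is a nonempty polyhedron. Let $z$ be its element of least norm, and put $\eta=-\mathbf A^*z-\nabla\Phi^0(\mathbf s)$.

The directional derivative of $\Phi^1$ at $\mathbf s$ is the support function of $\partial\Phi^1(\mathbf s)$. So $K(\mathbf s)$ is the normal cone to this polyhedron at $\eta$. By the chain rule, the minimality of $\|z\|$ reads $0\in z-\mathbf AK(\mathbf s)$.

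Now $L(\mathbf s+\mathbf d)=L^0(\mathbf d)+L^1(\mathbf d)$, where the two functions

$$L^0(\mathbf d)=\Phi^0(\mathbf s+\mathbf d)-\Phi^0(\mathbf s)-\langle\nabla\Phi^0(\mathbf s),\mathbf d\rangle,\qquad L^1(\mathbf d)=\Phi^1(\mathbf s+\mathbf d)-\Phi^1(\mathbf s)-\langle\eta,\mathbf d\rangle\tag{12}$$

are nonnegative. Near $0$, $L^1$ coincides with a polyhedral sublinear function whose zero set is $K(\mathbf s)$. For $\mathbf w\in K(\mathbf s)$ and small $t>0$, we get $L(\mathbf s+t\mathbf w)=L^0(t\mathbf w)=O(t^2)$. □

*Remark 4.4.* Theorem 4.4 of [5] assumes that the negative part of $\omega_n=\gamma_n(\inf\Phi_{\gamma_n}-\Phi_*)$ is summable. Under (H), formula (10) gives $\omega_n=-\frac12\gamma_n^2\|z\|^2+O(\gamma_n^3)$. If $z\ne0$, that assumption is thus equivalent to $(\gamma_n)\in l^2$. For $\gamma_n=(n+1)^{-a}$, the admissible range grows from $\frac12<a\le1$ to $\frac13<a\le1$.

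## 5. Beyond cube summability: selection of the flattest solutions

Throughout this section we assume the following.

**(F)** *The spaces are finite-dimensional and $\Phi=\Phi^0+\Phi^1$, where $\Phi^1$ is polyhedral convex, and $\Phi^0$ is closed convex and twice differentiable near $\mathcal S$, with a locally Lipschitz Hessian.*

Let $z$ be the multiplier of least norm. Define the *curvature* of a solution $\mathbf s$ by

$$Q(\mathbf s)=\min\Big\{\tfrac12\langle\nabla^2\Phi^0(\mathbf s)\mathbf w,\mathbf w\rangle:\ \mathbf w\in K(\mathbf s),\ \mathbf A\mathbf w=z\Big\},\tag{13}$$

and set $Q=+\infty$ outside $\mathcal S$. The constraint set is nonempty by Proposition 4.3. With $H=\nabla^2\Phi^0(\mathbf s)$, the cone

$$\{(H^{1/2}\mathbf w,\mathbf A\mathbf w):\ \mathbf w\in K(\mathbf s)\}\tag{14}$$

is polyhedral, hence closed. So the minimum is attained, at a point that we denote by $\mathbf w_{\mathbf s}$. If $\Phi^1=0$ and $A=B=I$, formula (13) becomes (1).

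### 5.1. The curvature as an epi-limit

**Proposition 5.1.** *Under* (F)*, the functions $E_\gamma$ epi-converge to $Q$ as $\gamma\to0$. More precisely:*

(i) *$E_\gamma(\mathbf s+\gamma\mathbf w_{\mathbf s})\to Q(\mathbf s)$ for every $\mathbf s\in\mathcal S$;*

(ii) *if $\lambda_k\to0^+$ and $\mathbf u_k\to\mathbf s$, then $\liminf E_{\lambda_k}(\mathbf u_k)\ge Q(\mathbf s)$.*

*In particular, $Q$ is a closed convex function with domain $\mathcal S$.*

*Proof.* For small $\gamma$ we have $E_\gamma(\mathbf s+\gamma\mathbf w_{\mathbf s})=L^0(\gamma\mathbf w_{\mathbf s})/\gamma^2$, which proves (i).

For (ii), we may assume that $E_{\lambda_k}(\mathbf u_k)$ has a finite limit. By (10),

$$L(\mathbf u_k)=O(\lambda_k^2),\qquad \mathbf A\mathbf u_k/\lambda_k\to z .$$

In particular $\mathbf s\in\mathcal S$. Set $\mathbf d_k=\mathbf u_k-\mathbf s$ and use (12). Hoffman's error bound for linear inequalities [15] gives

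$$\operatorname{dist}(\mathbf d_k,K(\mathbf s))\le CL^1(\mathbf d_k)=O(\lambda_k^2).$$

So there are $\mathbf w_k\in K(\mathbf s)$ with $\mathbf w_k-\mathbf d_k/\lambda_k\to0$, and hence $\mathbf A\mathbf w_k\to z$.

The vectors $\mathbf d_k$ may be much larger than $\lambda_k$, so a Taylor expansion of $L^0(\mathbf d_k)$ is not accurate enough. We use convexity instead. Let $P$ be the orthogonal projection onto the range of $H$. For small $\mathbf d$ we have $\nabla L^0(P\mathbf d)=HP\mathbf d+O(\|P\mathbf d\|^2)$, and $HP\mathbf d$ is orthogonal to $\mathbf d-P\mathbf d$. Therefore

$$\begin{aligned}L^0(\mathbf d)&\ge L^0(P\mathbf d)+\langle\nabla L^0(P\mathbf d),\mathbf d-P\mathbf d\rangle\\&\ge\tfrac12\langle H\mathbf d,\mathbf d\rangle-C\|P\mathbf d\|^2\|\mathbf d\|\ \ge\ \tfrac12(1-C'\|\mathbf d\|)\langle H\mathbf d,\mathbf d\rangle .\end{aligned}$$

The last inequality holds because $H$ is positive definite on its range. It follows that

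$$\lim E_{\lambda_k}(\mathbf u_k)\ge\limsup\tfrac12\|H^{1/2}\mathbf w_k\|^2 .$$

Since the cone (14) is closed, a subsequence of $(H^{1/2}\mathbf w_k)$ converges to $H^{1/2}\mathbf w$ for some $\mathbf w\in K(\mathbf s)$ with $\mathbf A\mathbf w=z$. This proves (ii). Finally, an epi-limit of convex functions is closed and convex. □

### 5.2. The selection principle

**Theorem 5.2.** *Assume* (F)*, and suppose that $\mathcal S_\flat=\operatorname{argmin}Q$ is nonempty and bounded, as is the case when $\mathcal S$ is bounded. Let $(\gamma_n)\notin l^3$ be nonincreasing and tend to $0$. Then every sequence generated by $(\mathcal A)$ satisfies*

$$\operatorname{dist}(\mathbf x_n,\mathcal S_\flat)\to0 .$$

*In particular, if $Q$ has a unique minimizer, the iterates converge to it, whatever the initial point and the costs-to-move.*

*Proof.* Fix $\varepsilon>0$. We first claim that there is $\beta>0$ such that, for all small $\gamma$,

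$$\operatorname{dist}(\mathbf x,\mathcal S_\flat)\ge\varepsilon\ \Longrightarrow\ E_\gamma(\mathbf x)\ge\min Q+\beta .\tag{15}$$

Otherwise there are $\lambda_k\to0$ and points $\mathbf u_k$, at distance at least $\varepsilon$ from $\mathcal S_\flat$, with $\limsup E_{\lambda_k}(\mathbf u_k)\le\min Q$. Choose $\mathbf s\in\mathcal S_\flat$ and move $\mathbf u_k$ along the segment toward $\mathbf s+\lambda_k\mathbf w_{\mathbf s}$. By convexity and Proposition 5.1 (i), we may assume that the distance equals $\varepsilon$. A cluster point of $(\mathbf u_k)$ then contradicts Proposition 5.1 (ii).

Choose a finite $\varepsilon$-net $\mathbf s_1,\dots,\mathbf s_m$ in the compact set $\mathcal S_\flat$, and put

$$D_n=\min_iN(\mathbf x_n-\mathbf s_i-\gamma_n\mathbf w_{\mathbf s_i}),\qquad\delta_n=(\gamma_n-\gamma_{n+1})\max_iN(\mathbf w_{\mathbf s_i}).$$

Apply (11) with an index that attains $D_n$. For large $n$ we obtain

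$$D_{n+1}^2+2\gamma_{n+1}^3E_{n+1}(\mathbf x_{n+1})\le(D_n+\delta_n)^2+\gamma_{n+1}^3(2\min Q+\beta).\tag{16}$$

Let $\kappa$ satisfy $N\le\kappa\|\cdot\|$. For every large $n$, one of two alternatives holds.

(a) We have $\operatorname{dist}(\mathbf x_{n+1},\mathcal S_\flat)<\varepsilon$. Then $D_{n+1}\le3\kappa\varepsilon$.

(b) We have $\operatorname{dist}(\mathbf x_{n+1},\mathcal S_\flat)\ge\varepsilon$. Then (15) and (16) give $D_{n+1}^2\le(D_n+\delta_n)^2-\beta\gamma_{n+1}^3$.

If (b) held for all large $n$, then $(D_n)$ would be bounded, since $(\delta_n)\in l^1$. Summing would then give $(\gamma_n)\in l^3$. Hence (a) occurs infinitely often. Between two occurrences, $D_n$ increases by at most a tail of the series $\sum\delta_n$. Thus $\limsup D_n\le3\kappa\varepsilon$.

By (10) and (16), we also have $\limsup\|\mathbf A\mathbf x_n\|\le3\kappa\varepsilon$. Now (2) gives $\limsup\operatorname{dist}(\mathbf x_n,\mathcal S_\flat)\le C\varepsilon$, with $C$ independent of $\varepsilon$. □

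### 5.3. The motion along the solution set

Let $\partial_NQ$ be the subdifferential of $Q$ in the Hilbert space $(\mathcal V,N)$. For $\mathbf s_0\in\mathcal S$, let $\mathbf u$ be the solution of

$$\dot{\mathbf u}+\partial_NQ(\mathbf u)\ni0,\qquad\mathbf u(0)=\mathbf s_0 .\tag{17}$$

By [11, Proposition 3.6], it is the only continuous curve in $\mathcal V$ that starts at $\mathbf s_0$ and satisfies, for all $0\le a\le b$ and all $\eta\in\partial_NQ(\mathbf s)$,

$$N(\mathbf u(b)-\mathbf s)^2-N(\mathbf u(a)-\mathbf s)^2\le-2\int_a^b(\eta|\mathbf u(t)-\mathbf s)\,dt .\tag{18}$$

**Theorem 5.3.** *Assume* (F)*, and let $\mathbf s_0\in\mathcal S$, $t_*>0$ and $\varepsilon>0$. There is $\bar\gamma>0$ with the following property. If $(\gamma_n)$ is positive and nonincreasing, $\gamma_0\le\bar\gamma$ and $\|\mathbf x_0-\mathbf s_0\|\le\bar\gamma$, then*

$$\|\mathbf x_n-\mathbf u(t_n)\|\le\varepsilon\qquad\text{whenever}\qquad t_n:=\sum_{k=1}^n\gamma_k^3\le t_* .$$

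*Proof.* Otherwise there are runs, indexed by $j$, with $\gamma_0^j\to0$ and $\mathbf x_0^j\to\mathbf s_0$, which violate the estimate at some index $n_j$. Lemma 4.1 uses only monotonicity. So we may keep $\gamma_n^j$ constant after $n_j$, which makes $t_n^j$ tend to $+\infty$ with $n$.

Put $\mathbf X_j(0)=\mathbf x_0^j$ and $\hat0=0$. For $t\in(t^j_{n-1},t^j_n]$, put

$$\mathbf X_j(t)=\mathbf x_n^j,\qquad e_j(t)=E_{\gamma_n^j}(\mathbf x^j_n),\qquad\hat t=t_n^j .$$

*Step 1: an integral inequality.* Fix $\mathbf s\in\mathcal S$ and use (11) with $\mathbf w=\mathbf w_{\mathbf s}$. As $j\to+\infty$, we have $\sum_n\delta_n\to0$, and the last term of (11) is $2\gamma_{n+1}^3(Q(\mathbf s)+o(1))$ uniformly in $n$. By induction, $D_n\le(D_0^2+Ct_n)^{1/2}+\sum_{k<n}\delta_k$. Summing (11), we obtain, uniformly for $0\le a\le b\le t_*$,

$$N(\mathbf X_j(b)-\mathbf s)^2+2\int_{\hat a}^{\hat b}e_j\le N(\mathbf X_j(a)-\mathbf s)^2+2(b-a)Q(\mathbf s)+o(1).\tag{19}$$

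If $\hat b=\hat a$, then $\mathbf X_j(b)=\mathbf X_j(a)$. If $\hat b>\hat a$, then by (10) the integral term dominates $\|\mathbf A\mathbf X_j(b)-\gamma z\|^2$, where $\gamma$ is the parameter of the last step. In both cases (2) gives

$$\|\mathbf X_j(b)-\mathbf s\|^2\le C\big(\|\mathbf X_j(a)-\mathbf s\|^2+(b-a)Q(\mathbf s)\big)+o(1),\tag{20}$$

with $C$ independent of $\mathbf s$. Take $a=0$ and $\mathbf s=\mathbf s_0$. For large $j$, the curves stay on $[0,t_*]$ in a fixed closed ball $\mathcal B$, and $\int_0^{t_*}e_j\le C_0$.

*Step 2: compactness.* Given $r>0$, choose a finite $r$-net $(\mathbf s_i)$ in $\mathcal S\cap\mathcal B$. Then choose $\tau\in(0,t_*)$ with $\tau\max_iQ(\mathbf s_i)\le r^2$.

For every $b\in[0,t_*]$ there is $a\in[b-\tau,b]\cap[0,t_*]$ such that $a=0$ or $e_j(a)\le C_0/\tau$. By Proposition 5.1 (ii), for large $j$ every such point $\mathbf X_j(a)$ is within $2r$ of some $\mathbf s_i$. By (20), the curve $\mathbf X_j$ then remains within $C'r$ of $\mathbf s_i$ on $[b,b+\tau]\cap[0,t_*]$, where $C'$ does not depend on $r$.

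The curves are thus asymptotically equicontinuous. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a continuous curve $\bar{\mathbf u}$ in $\mathcal S$, with $\bar{\mathbf u}(0)=\mathbf s_0$.

*Step 3: identification.* Apply Fatou's lemma and Proposition 5.1 (ii) in (19):

$$N(\bar{\mathbf u}(b)-\mathbf s)^2-N(\bar{\mathbf u}(a)-\mathbf s)^2\le2\int_a^b\big(Q(\mathbf s)-Q(\bar{\mathbf u}(t))\big)\,dt .$$

This implies (18), so $\bar{\mathbf u}=\mathbf u$ on $[0,t_*]$. The uniform convergence contradicts the choice of $n_j$. □

*Remark 5.4.* There is no such selection for a nonincreasing $(\gamma_n)\in l^3\setminus l^1$. Start the algorithm at any $\mathbf s_0\in\mathcal S$, with the shifted parameters $(\gamma_{n+k})_n$. By Theorems 4.2 and 5.3, the run converges, and its limit tends to $\mathbf s_0$ as $k\to+\infty$.

*Example 5.5.* Take (6) with $q=2$. At a minimizer $(\xi_1,0)$ of $f+g$, we have $\nabla f=(0,2)$, and both Hessians equal $\operatorname{diag}(0,1/\xi_1)$. Hence $Q=1/\xi_1$, and (17) becomes $(1+\alpha+\nu)\dot\xi_1=\xi_1^{-2}$. There is no flattest solution, which explains the escape in Theorem 3.3.

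If the constraint $\xi_1\le10$ is added to $f$, then $Q$ is unchanged on the remaining solutions. Every run with a nonincreasing vanishing $(\gamma_n)\notin l^3$ then satisfies $x_n,y_n\to(10,0)$.

## 6. Oscillations in strongly coupled problems

For Passty's scheme under an inf-compactness assumption, [5, Theorem 5.4] shows that the iterates approach the solution set whenever $(\gamma_n)\notin l^1$ is nonincreasing. We show that, even with $C^\infty$ data, this cannot be improved to convergence for any such sequence outside $l^3$. Nested convex sets with alternating extreme points are a familiar source of counterexamples, see [23, 10]. Here Theorem 5.2 is what drives the iterates to those points.

**Theorem 6.1.** *Let $A=B=I$ on $\mathbb R^3$ and $\alpha,\nu\ge0$. Fix an initial point and a nonincreasing sequence $(\gamma_n)\notin l^3$ tending to $0$. There are coercive convex $C^\infty$ functions $f,g$ with bounded Hessians for which neither $(x_n)$ nor the averages $\tilde x_n=\sum_{k=1}^n\gamma_kx_k\big/\sum_{k=1}^n\gamma_k$ converge.*

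*Proof.* Let $\psi$ be given by (6) with $q=2$, viewed as a function on $\mathbb R^3$. Let $\varphi$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,0]$, with $\varphi''=1$ on $[1,+\infty)$. Put

$$k_0(\xi)=\varphi(3-\xi_1)+\varphi(\xi_1-5)+\sum_{i=2,3}\big(\varphi(\xi_i-1)+\varphi(-\xi_i-1)\big),$$

$$\ell_j(\xi)=\xi_1-4-4^{-j}\big(2+(-1)^j\xi_3\big).$$

For numbers $0<\varepsilon_i\le2^{-i}$ to be chosen, and for $1\le j\le\infty$, define

$$k_j=k_0+\sum_{i=1}^j\varepsilon_i\,\varphi\circ\ell_i,\qquad f_j=\psi+k_j+2\xi_2,\qquad g_j=\psi+k_j-2\xi_2 .$$

The functions $f_j,g_j$ are convex, coercive and $C^\infty$, with bounded Hessians.

On $\{|\xi_3|\le1\}$ we have $\ell_j\le\ell_{j+1}$. For finite $j$ it follows that

$$\operatorname{argmin}(f_j+g_j)=\{\xi_2=0,\ |\xi_3|\le1,\ \xi_1\ge3,\ \ell_j\le0\}.$$

On this set the gradient and the Hessian of $k_j$ vanish, so $Q=1/\xi_1$ as in Example 5.5. Its unique minimizer has third coordinate $(-1)^j$. By Theorem 5.2, the iterates for $(f_j,g_j)$ converge to this point, and so do their averages.

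We now choose the $\varepsilon_j$ inductively, starting from $\varepsilon_1=1/2$. Given $\varepsilon_1,\dots,\varepsilon_j$, select $n_j\ge j$ such that, in the run for $(f_j,g_j)$, the third coordinates of $x_{n_j}$ and $\tilde x_{n_j}$ are within $1/4$ of $(-1)^j$.

Each half-step of $(\mathcal A)$ is nonexpansive in each of the preceding points. By strong convexity, adding a differentiable convex function $k$ to the data changes its output by at most $\gamma_0\|\nabla k\|$, evaluated at the unperturbed output. Moreover,

$$\|\nabla(k_\infty-k_j)(\xi)\|\le C(1+\|\xi\|)\sum_{i>j}\varepsilon_i .$$

Hence there is $\beta_j\in(0,1)$ such that, if $\sum_{i>j}\varepsilon_i\le\beta_j$, passing from $(f_j,g_j)$ to $(f_\infty,g_\infty)$ moves each of the first $n_j$ iterates by at most $1/4$. Set $\varepsilon_{j+1}=2^{-j-1}\min_{i\le j}\beta_i$.

All the tail conditions are then satisfied. For $f=f_\infty$ and $g=g_\infty$, the third coordinates of $x_{n_j}$ and $\tilde x_{n_j}$ are within $1/2$ of $(-1)^j$ for every $j$. □

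## 7. Application to domain decomposition for degenerate PDE's

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $\Omega_1$ be a subdomain with $\overline{\Omega}_1\subset\Omega$ and with $C^2$ boundary $\Gamma$, and put $\Omega_2=\Omega\setminus\overline\Omega_1$. Consider the Neumann problem

$$\min\Big\{\int_\Omega\big(J(\nabla w)-hw\big):\ w\in H^1(\Omega)\Big\},\tag{21}$$

where $J:\mathbb R^d\to\mathbb R$ is convex with a $\Lambda$-Lipschitz gradient. Strict convexity is not required. For $J(\xi)=\frac12(|\xi|-1)_+^2$, for instance, solutions need not be unique up to constants.

Following [5, Section 6], take $\mathcal X=H^1(\Omega_1)$, $\mathcal Y=H^1(\Omega_2)$ and $\mathcal Z=L^2(\Gamma)$. Let $A,B$ be the trace operators, and let $f,g$ be the integrals in (21) over $\Omega_1$ and $\Omega_2$. Here $R(\mathbf A)=R(A)=H^{1/2}(\Gamma)$ is not closed in $\mathcal Z$ when $d\ge2$, so we use Section 4.

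**Theorem 7.1.** *In this setting, assume that $h\in H^1(\Omega)$, that (21) has a solution, and that $\alpha,\nu>0$. Let $(\gamma_n)\in l^3$ be nonincreasing, with $(1/\gamma_{n+1}-1/\gamma_n)$ bounded above. Then the iterates of $(\mathcal A)$ converge weakly in $H^1(\Omega_1)\times H^1(\Omega_2)$ to the restrictions of a solution of (21).*

*Proof.* Let $w$ be a solution and $F=\nabla J(\nabla w)$. The flux $F$ belongs to $H^1_{\rm loc}(\Omega)$. This is a known regularity property [14], whose short proof we recall.

Let $D$ be a difference quotient with small increment, and let $\chi\in C_c^\infty(\Omega)$. The cocoercivity of $\nabla J$ gives $|DF|^2\le\Lambda\,DF\cdot\nabla Dw$. Testing the differenced Euler equation with $\chi^2Dw$, we obtain

$$\frac1\Lambda\|\chi DF\|_{L^2}^2\le\int_\Omega\chi^2\,Dh\,Dw-2\int_\Omega\chi\,Dw\,DF\cdot\nabla\chi\le C\big(1+\|\chi DF\|_{L^2}\big).$$

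The constant does not depend on the increment, which proves the claim.

Let $\vec n$ be the outward normal to $\Omega_1$. Then $z=-F\cdot\vec n$ belongs to $H^{1/2}(\Gamma)=R(A)$, and Green's formula gives $\nabla f(w_{|\Omega_1})=-A^*z$. Every $v\in H^1(\Omega_2)$ extends to an element of $H^1(\Omega)$, so the Euler equation gives $\nabla g(w_{|\Omega_2})=B^*z$. Thus $z$ is a multiplier, and (H) holds by Proposition 4.3 (i). The increment bound implies $(\gamma_n)\notin l^1$, and Theorem 4.2 applies. □
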